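# Unfolding Partiality More Than Once in Disjunctive Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janhunen, Niemelä, Seipel, Simons and You study a translation Tr such that the stable models of Tr(P) represent the partial stable models of a disjunctive program P. The program Tr(P) may itself lack stable models, and it can be translated again. This paper determines, for finite ground programs with nonempty rule heads, when repeated translation produces a stable model and how many rounds this takes. Every number of rounds is needed by some program. Among programs with n atoms for which the iteration succeeds, the worst case is $2^{\Theta(n)}$ rounds. Deciding whether it succeeds is EXPTIME-complete, even with only eight properly disjunctive rules. The upper bounds rest on a theorem about posets: every finite bounded poset with an order-reversing involution is an equivariant two-sided p-morphic image of a Boolean cube of polynomial dimension. Finally, a parity argument shows that every such program has a stable model once its copies may be indexed by a suitable poset that need not have a least element.

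## 1 INTRODUCTION

Partial stable models give a meaning to many programs that have no total stable model, and every normal program has one [16]. Janhunen et al. [12] compute them by a translation Tr which makes two copies of a program, one for the true atoms and one for the potentially true atoms. With disjunction, this remedy is incomplete. They observe that

$$a\lor b\lor c\leftarrow;\qquad a\leftarrow{\sim}b;\qquad b\leftarrow{\sim}c;\qquad c\leftarrow{\sim}a \tag{1}$$

has no partial stable model, so that its translation has no stable model.

However, Tr(P) is again a disjunctive program, and the same remedy can be applied to it. This paper asks whether repetition helps. Define the *depth* of P as the least $k\ge0$ such that $\mathrm{Tr}^k(P)$ has a stable model, and as $\infty$ if there is none. Normal programs have depth at most one, and one might expect further rounds to add nothing in general. For finite ground programs with nonempty heads, we prove the following.

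- Every value in $\{0,1,2,\dots,\infty\}$ occurs as a depth.
- The largest finite depth of a program with $n$ atoms is $2^{\Theta(n)}$.
- Deciding whether the depth is finite is EXPTIME-complete. By comparison, deciding whether it is at most a fixed $k$ is in $\Sigma^p_2$ [8].

Even decidability is not evident. After $k$ rounds, the copies of P are indexed by a $k$-dimensional Boolean cube, and an atom in one copy may owe its truth to a lower copy. We are thus asking whether some cube has a labelling in which prescribed labels occur below others. A similar question for cubes with one extreme point removed defines Medvedev's logic, which was recently proved undecidable [2, 14]. Our main technical result shows that, for whole cubes, any labelling of a finite bounded poset with an order-reversing involution can be reproduced on a cube of polynomial dimension.

We also locate the cause of infinite depth in the least copy of the program. If the index poset need not have a least element, then every program has a stable model over some such poset. This yields a semantics which always supplies a three-valued interpretation, includes all partial stable models, and agrees with them on normal programs.

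Section 2 fixes the notation. Section 3 characterizes the programs of finite depth, using the theorem on cubes proved in Section 4. Section 5 gives the lower bounds, Section 6 proves the existence theorem, and Section 7 concludes.

Several ingredients have a history. The translation goes back to Schlipf [17] for normal programs and to Seipel, Minker and Ruiz [18] for disjunctive ones; we follow [12]. Frame semantics for partial and paraconsistent stable models appear in [1, 6], and stable models over bilattices in [11]. Our order on pairs is the information order of approximation fixpoint theory, whose disjunctive version [10] provides a well-founded state that always exists. Semi-equilibrium models [3] are another response to missing stable models. Taking minimal models above unions of other models is the idea of curbing [9]. For one-sided p-morphisms and without an involution, the relevant facts about cubes go back to Maksimova, Skvortsov and Shehtman [13]; see [20] for a recent account. To our knowledge, neither the iteration of Tr nor the two-sided theorem has been treated before.

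## 2 DEFINITIONS AND NOTATIONS

### 2.1 PROGRAMS AND THE TRANSLATION

A *program* P is a finite set of ground rules $A\leftarrow B,{\sim}C$, where $A\ne\emptyset$, $B$ and $C$ are subsets of its finite set of atoms $\mathrm{Hb}(P)$. A rule is *properly disjunctive* if $|A|>1$, and P is *normal* if it has no such rule. For $Y\subseteq \mathrm{Hb}(P)$, put
$$P^Y=\{A\leftarrow B\mid A\leftarrow B,{\sim}C\in P,\ C\cap Y=\emptyset\}.$$
A set $M$ is a *stable model* of P if it is a minimal model of $P^M$. A set of atoms joined to a program is read as a set of facts.

The translation $\mathrm{Tr}(P)$ uses a fresh atom $a^\bullet$ for each atom $a$. It consists of the rules $a^\bullet\leftarrow a$ and, for each rule of P, the two rules
$$A\leftarrow B,{\sim}C^\bullet;\qquad A^\bullet\leftarrow B^\bullet,{\sim}C.$$
Its stable models are the sets $X\cup Y^\bullet$ where $X$ and $Y$ are the true and the non-false atoms of a partial stable model of P [12, Theorem 3.6].

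### 2.2 FRAMES AND FOLDS

All posets are finite. A poset is *bounded* if it has a least element $0$ and a greatest element $1$. A *frame* is a nonempty poset with an order-reversing involution $w\mapsto w^*$. The *cube* $\mathbf 2^k$ of dimension $k$ is the frame of subsets of $[k]=\{1,\dots,k\}$, with inclusion and complementation. We write $w+i$ and $w-i$ for adding and removing an element.

Let $f:V\to Q$ be a monotone map of posets. A point $v$ is *up-complete* if every $q\ge f(v)$ is the value of some $v'\ge v$. *Down-complete* is defined dually. A point below an up-complete point of the same value is itself up-complete, and dually.

**Definition 2.1.** A *fold* is a monotone surjection for which every point is up-complete and down-complete. A fold between frames is *symmetric* if $f(v^*)=f(v)^*$ for all $v$.

Folds are the surjective two-sided p-morphisms of tense logic. Composites and products of folds are folds. So is the restriction of a fold to the full preimage of a subset, as a map onto that subset.

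## 3 ITERATING THE TRANSLATION

### 3.1 STABLE MODELS OVER FRAMES

**Definition 3.1.** A *stable model of P over a frame* $W$ is a family $(M_w)_{w\in W}$ of subsets of $\mathrm{Hb}(P)$ such that each $M_w$ is a minimal model of
$$P^{M_{w^*}}\cup L_w,\qquad\text{where } L_w=\bigcup_{v<w}M_v .$$

Such a family is monotone in $w$. Two further observations are used repeatedly.

- **Enlargement.** $M_w$ remains a minimal model if $L_w$ is enlarged to any subset of $M_w$.
- **Support.** If $a\in M_w$, there are $v\le w$ and a rule $A\leftarrow B,{\sim}C$ of P with $A\cap M_v=\{a\}$, $B\subseteq M_v$ and $C\cap M_{v^*}=\emptyset$. Indeed, for a minimal $v\le w$ with $a\in M_v$, the set $M_v-a$ contains $L_v$, so it violates a rule of the reduct.

**Proposition 3.2.** *The stable models of $\mathrm{Tr}^k(P)$ correspond one-to-one to the stable models of P over $\mathbf 2^k$.*

**PROOF.** By induction on $k$, the program $\mathrm{Tr}^k(P)$ has atoms $a_w$ for $w\subseteq[k]$, and its rules are
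$$A_w\leftarrow B_w,{\sim}C_{w^*}\qquad\text{and}\qquad a_{w+i}\leftarrow a_w\quad(i\notin w).$$
Regard interpretations as families. Then $N$ is a model of the reduct by $M$ exactly when $N$ is monotone and $N_w\models P^{M_{w^*}}$ for all $w$.

Let $M$ be a model of its own reduct. If some $M_w$ is not minimal in the sense of Definition 3.1, shrinking that set alone gives a smaller model. Conversely, given a smaller model $N$, choose $w$ minimal with $N_w\ne M_w$. Then $L_w\subseteq N_w$, so $M_w$ is not minimal. □

**Lemma 3.3.** *If $f:V\to W$ is a symmetric fold and $M$ is a stable model of P over $W$, then $(M_{f(v)})_{v\in V}$ is a stable model of P over $V$.*

**PROOF.** By symmetry, the reducts at $v$ and $f(v)$ coincide. The union of the sets $M_{f(u)}$ for $u<v$ contains $L_{f(v)}$ by down-completeness, and it is contained in $M_{f(v)}$ by monotonicity. Apply enlargement. □

The projection $\mathbf 2^{k+1}\to\mathbf 2^k$ is a symmetric fold. Hence, once an iterate has a stable model, all later iterates have one.

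### 3.2 PROGRAMS OF FINITE DEPTH

Order the pairs of subsets of $\mathrm{Hb}(P)$ by letting $(X,Y)\le(X',Y')$ if $X\subseteq X'$ and $Y\supseteq Y'$. Put $(X,Y)^*=(Y,X)$.

**Definition 3.4.** A *stable frame* of P is a nonempty set $S$ of pairs, closed under $*$, such that $M_{(X,Y)}=X$ defines a stable model of P over $S$.

For instance, a partial stable model with true atoms $X$ and non-false atoms $Y$ gives the stable frame $\{(X,Y),(Y,X)\}$.

**Theorem 3.5.** *A program P with $n$ atoms has finite depth if and only if it has a bounded stable frame. In that case its depth is $O(2^{16n})$. The condition can be decided in time $2^{O(n)}$ times a polynomial in the size of P.*

The proof depends on the following result, which is established in Section 4.

**Theorem 3.6.** *For every bounded frame $W$ there is a symmetric fold $\mathbf 2^k\to W$ with $k=O(|W|^8)$.*

**PROOF OF THEOREM 3.5.** Let $M$ be a stable model over a cube. The map $w\mapsto(M_w,M_{w^*})$ is monotone and commutes with $*$, so its image $S$ is a bounded frame. Given $e\in S$, choose a minimal preimage $w$. Every $v<w$ is mapped strictly below $e$, so enlargement gives the minimality condition at $e$. Thus $S$ is a stable frame.

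Conversely, a bounded stable frame has at most $4^n$ points. Theorem 3.6, Lemma 3.3 and Proposition 3.2 give the bound on the depth.

For the algorithm we use elimination in the style of Pratt [15]. For each pair $e_0\le e_0^*$, start with the interval $[e_0,e_0^*]$. As long as some remaining pair $e$ violates Definition 3.1 relative to the remaining set, delete $e$ and $e^*$. By enlargement, no member of a stable frame inside the interval is ever deleted. The final set is empty or a stable frame. Hence $e_0$ survives exactly when it is the least point of a stable frame. All tests can be made by exhaustive search within the stated time. □

## 4 FOLDING A CUBE

The difficulty in Theorem 3.6 is that adding points to secure completeness in one direction tends to destroy it in the other. We first obtain registers that can be overwritten while moving up or down. With these we fold a downset of a cube onto the target, and then a whole cube. The involution is restored last.

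### 4.1 REGISTERS

For a cube $R$, let $R\oplus R$ consist of a lower copy $\{0\}\times R$ lying entirely below an upper copy $\{1\}\times R$. It is a frame under $(\varepsilon,x)^*=(1-\varepsilon,x^*)$.

**Lemma 4.1.** *If $R=\mathbf 2^m$, there is a symmetric fold from the cube of dimension $(2m+1)^2$ onto $R\oplus R$.*

**PROOF.** Put $N=2m+1$ and view the points of the cube as $N\times N$ zero-one matrices. We use the classical passage to Young diagrams (see [19]). Send a matrix with sorted row sums $\lambda_1\ge\dots\ge\lambda_N$ to the downset $\lambda=\{(i,j)\mid j\le\lambda_i\}$ of $[N]^2$. This is a fold onto the downsets of $[N]^2$, since any larger or smaller diagram is reached by adding or deleting ones row by row. Complementing the matrix complements the diagram and rotates it by a half turn.

Let $\Gamma$ consist of the centre $c=(m+1,m+1)$, the cells $a_i=(i,m+1-i)$ for $i\in[m]$, and their rotations $b_i$. The $a_i$ form an antichain, so do the $b_i$, and $a_i<c<b_j$. The map $\lambda\mapsto\lambda\cap\Gamma$ is a fold onto the downsets of $\Gamma$: a larger downset $D$ is reached at $\lambda\cup{\downarrow}D$, and a smaller one at ${\downarrow}D$.

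Identify $D$ with $(0,\{i\mid a_i\in D\})$ if $c\notin D$, and with $(1,\{i\mid b_i\in D\})$ otherwise. This is an isomorphism onto $R\oplus R$, and the composite map is symmetric. □

We write a point of $(R\oplus R)^d$ as $(\Lambda,r)$. Here $\Lambda\subseteq[d]$ lists the coordinates lying in the lower copy, and $r\in R^d$ lists the *registers*. Thus
$$(\Lambda,r)\le(\Lambda',r')\iff \Lambda\supseteq\Lambda'\ \text{ and }\ r_i\le r'_i\text{ for all }i\notin\Lambda\setminus\Lambda'.$$
A register can be overwritten freely when its coordinate changes copy. We write $r[j{:=}0]$ and $r[j{:=}1]$ for overwriting register $j$ with the least and the greatest element of $R$.

### 4.2 FOLDING A DOWNSET

**Lemma 4.2.** *For every bounded poset $Q$, some downset of a cube of dimension $O(|Q|^2)$ folds onto $Q$.*

**PROOF.** Let $R$ be the cube of subsets of $Q$. We fold an upset of $(R\oplus R)^3$ onto $Q$. Pulling back along Lemma 4.1 gives an upset of a cube, and the lemma follows by order duality.

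For $c\in Q$ and $S\subseteq Q$, let $\mathrm{up}(c,S)=\max(S+c)$ if $S$ is a possibly empty chain of elements $\ge c$, and let $\mathrm{up}(c,S)=1$ otherwise. Dually, let $\mathrm{dn}(c,S)=\min(S+c)$ if $S$ is a chain of elements $\le c$, and $0$ otherwise. Both functions are monotone in $c$. The first is monotone in $S$ and the second is antitone in $S$.

Take indices modulo 3, and put
$$T_i=Q\setminus r_i,\qquad h_i=\mathrm{up}\bigl(\mathrm{dn}(1,T_i),\,r_{i+1}\bigr).$$
Define a partial map $f$ by

- $f(\emptyset,r)=1$;
- $f(\{i\},r)=h_i$;
- $f(\{i,i+1\},r)=\mathrm{dn}(h_{i+1},T_i)$, defined only if $T_i$ is a chain of elements $\le h_{i+1}$.

Its domain is an upset, and $f$ is monotone for fixed $\Lambda$. The third value is at most $h_{i+1}$, which does not depend on $r_i$. It is also at most $\mathrm{dn}(1,T_i)$, which is at most $h_i$ whatever $r_{i+1}$ is. Hence $f$ is monotone.

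A point $(\{i\},r)$ is up-complete, since any larger value $q$ is reached by adding $q$ to $r_{i+1}$. A point $(\{i,i+1\},r)$ lies below such a point of the same value. This point is $(\{i+1\},r)$ if $T_i=\emptyset$, and $(\{i\},r[i{+}1{:=}0])$ otherwise. Points of value $1$ are trivially up-complete.

A point $(\{i,i+1\},r)$ is down-complete, since any smaller value $q$ is reached within the domain by adding $q$ to $T_i$. A point $(\{i+1\},r)$ lies above $(\{i,i+1\},r[i{:=}1])$, which has the same value. Finally, $(\emptyset,r)$ lies above $(\{1\},r[1{:=}1])$, which has value $1$. So all points are down-complete, and in particular $f$ is onto. □

### 4.3 FOLDING THE WHOLE CUBE

The next step uses a fixed combinatorial pattern, independent of $Q$.

**Lemma 4.3.** *For some $d>5$, each 4-subset $\beta$ of $[d]$ can be declared* linked *or* plain, *and assigned elements $\pi(\beta)\in\beta$ and $t(\beta)\notin\beta$, so that the following hold. Here $\mathrm{core}(\beta)=\beta-\pi(\beta)$ and $\delta(\beta)=\beta+t(\beta)$.*

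- **D1.** *The map $\delta$ is injective.*
- **D2.** *Every 5-set contains a plain 4-set.*
- **D3.** *For every 3-set $\Lambda$ there is $j\notin\Lambda$ such that $\Lambda+j$ is linked and has $j$ in its core.*
- **D4.** *For every $\beta$, the set $\delta(\beta)-\pi(\beta)$ is plain. Moreover, there is a 3-set $J(\beta)\subset\delta(\beta)$ containing $\pi(\beta)$ and $t(\beta)$ such that both 4-sets between $J(\beta)$ and $\delta(\beta)$ are linked with core $J(\beta)$.*

**PROOF.** Let $d$ be even, and colour half of $[d]$ red and half blue. Call a 4-set *odd* if it has an odd number of red elements. Make the following choices independently. Link each odd 4-set with probability $1/2$, and leave all other 4-sets plain. Choose each $\pi(\beta)$ uniformly. Mark a uniformly chosen element of each 5-set.

If all 4-subsets of a 5-set were odd, its five elements would have the same colour, and then none would be odd. So D2 always holds. For a given 3-set, D3 fails with probability at most $(5/8)^{d/2-3}$.

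Fix $\beta$ and condition on $\pi(\beta)$. Its core contains two elements $v,v'$ of the same colour. For at least $d/2-4$ elements $t\notin\beta$, both $\beta+t-v$ and $\beta+t-v'$ are odd. Call such a $t$ *successful* if these two sets are linked with core $\beta+t-v-v'$, the set $\beta+t-\pi(\beta)$ is plain, and $t$ is the marked element of $\beta+t$. This has probability at least $\frac18\cdot\frac18\cdot\frac12\cdot\frac15$, independently for distinct $t$.

For large $d$, a union bound gives an outcome in which D3 holds and every $\beta$ has a successful $t(\beta)$. Then D4 holds. So does D1, because $\beta$ is $\delta(\beta)$ without its marked element. □

**Lemma 4.4.** *If a downset $Z$ of a cube $K$ of dimension $m\ge1$ folds onto a bounded poset $Q$, then a cube of dimension $O(m^2)$ folds onto $Q$.*

**PROOF.** Let $f:Z\to Q$ be the fold. Then $f(0)=0$. Fix $y\in Z$ with $f(y)=1$. Take the pattern of Lemma 4.3, and let $R$ be the product of one copy of $K$ for each 3-subset and each 4-subset $\sigma$ of $[d]$. A register $r_i\in R$ thus has components $r_i^\sigma\in K$. Since $d$ is a constant, by Lemma 4.1 it suffices to fold $(R\oplus R)^d$ onto $Q$.

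For 3-sets $J$ and 4-sets $\beta$, define
$$x_J(r)=y\wedge\bigvee_{i\in J}r_i^J,\qquad s_\beta(r)=\bigwedge_{i\notin\delta(\beta)}r_i^\beta,\qquad
z_\beta=\begin{cases}s_\beta\vee x_{\mathrm{core}(\beta)}&\beta\text{ linked},\\ s_\beta&\beta\text{ plain}.\end{cases}$$
Say that $\beta$ *fires* at $r$ if $z_\beta(r)\notin Z$. Two facts are immediate.

- **F1.** Firing is monotone in $r$, and does not depend on the registers $t(\beta)$ and $\pi(\beta)$.
- **F2.** If $r_j=0$ for some $j\notin\delta(\beta)$, then $s_\beta(r)=0$. Hence $z_\beta(r)\le y$, and $\beta$ does not fire.

Call a point $(\alpha,r)$ with $|\alpha|=4$ *saturated by $\beta$* if $\alpha=\delta(\beta)-j$ for some $j\in J(\beta)$, and $\beta$ fires at $r[j{:=}1]$. By F1, the point is saturated by $\alpha$ itself exactly when $\alpha$ fires at $r$. Using also D1, we may define
$$F(\Lambda,r)=\begin{cases}
1&\text{if }|\Lambda|\le3,\text{ or }(\Lambda,r)\text{ is saturated},\\
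f(z_\Lambda(r))&\text{if }|\Lambda|=4\text{ and }(\Lambda,r)\text{ is not saturated},\\
f(x_{J(\beta)}(r))&\text{if }\Lambda=\delta(\beta)\text{ and }\beta\text{ fires at }r,\\
0&\text{otherwise.}\end{cases}$$

**I. Monotonicity.** For fixed $\Lambda$ this is clear. The only other case to check is $(\delta(\beta),r)\le(\alpha,r')$, where $\alpha=\delta(\beta)-j$ and $\beta$ fires at $r$. If $j\in J(\beta)$, then $(\alpha,r')$ is saturated, because $r\le r'[j{:=}1]$. Otherwise $\alpha$ is linked with core $J(\beta)$ by D4, and so $z_\alpha(r')\ge x_{J(\beta)}(r)$.

**II. Down-completeness.** Points of value $0$ need no argument. Four cases remain.

(a) Let $\Lambda=\delta(\beta)$, with $\beta$ firing, and let $z\le x_{J(\beta)}(r)$. Replace each $r_i^{J(\beta)}$ by its meet with $z$. Then $x_{J(\beta)}$ becomes $z$. The value $z_\beta$ is unchanged, since $J(\beta)$ contains $\pi(\beta)$ and so differs from $\mathrm{core}(\beta)$. As $f$ is a fold, the point is down-complete.

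(b) Let $(\alpha,r)$ be unsaturated, and let $z\le z_\alpha(r)$. Replace every component of every register by its meet with $z$. By distributivity $z_\alpha$ becomes $z$, and the point stays unsaturated.

(c) A point $(\delta(\beta)-j,r)$ saturated by $\beta$ lies above $(\delta(\beta),r[j{:=}1])$. This is a point of type (a) with value $f(y)=1$.

(d) If $|\Lambda|\le3$, extend $\Lambda$ to a 3-set $\Lambda'$ and take $j$ from D3. The point $(\Lambda'+j,r[j{:=}1])$ lies below $(\Lambda,r)$. It has value $1$, because $z_{\Lambda'+j}\ge y$ there, and it is of type (b) or (c).

In particular, $F$ is onto.

**III. Up-completeness.** Points of value $1$ need no argument. Let $(\alpha,r)$ be unsaturated, with $|\alpha|=4$, and let $z_\alpha(r)\le z\in Z$. Replace each $r_i^\alpha$ by its join with $z$. Then $z_\alpha$ becomes $z$, and no $z_\beta$ with $\beta\ne\alpha$ depends on the changed components. So the point stays unsaturated. Hence all points with $|\Lambda|=4$ are up-complete.

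Now let $|\Lambda|=5$. Consider $j\in\Lambda$ such that $\alpha=\Lambda-j$ satisfies $\delta(\alpha)\ne\Lambda$, and put $r'=r[j{:=}0]$. Then $(\Lambda,r)\le(\alpha,r')$. Every 5-set other than $\Lambda$ that contains $\alpha$ omits $j$. By F2, therefore, $s_\alpha(r')=0$, and $(\alpha,r')$ can be saturated only by a $\beta$ with $\delta(\beta)=\Lambda$. We choose $j$ so that $F(\alpha,r')=F(\Lambda,r)$.

- If $\Lambda$ is not in the range of $\delta$, choose $\alpha$ plain by D2. Both values are $0$.
- If $\Lambda=\delta(\beta)$ and $\beta$ fires at $r$, choose $j\notin J(\beta)$. Then $\beta$ cannot saturate the new point, and $z_\alpha(r')=x_{J(\beta)}(r)$ by D4.
- If $\Lambda=\delta(\beta)$ and $\beta$ does not fire at $r$, choose $j=\pi(\beta)$. By F1, $\beta$ does not saturate the new point. By D4, $\alpha$ is plain. Both values are $0$.

In the last two cases $j\ne t(\beta)$, so $\alpha\ne\beta$ and D1 gives $\delta(\alpha)\ne\Lambda$, as required.

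Finally, if $|\Lambda|\ge6$, choose a 5-subset $\Lambda'$ and $j\in\Lambda\setminus\Lambda'$. The point $(\Lambda',r[j{:=}0])$ lies above $(\Lambda,r)$, has value $0$ by F2, and is up-complete. □

**PROOF OF THEOREM 3.6.** Lemmas 4.2 and 4.4 give a fold $f:K\to W$ from a cube of dimension $O(|W|^4)$. Define $G$ on $\mathbf 2^1\times(K\oplus K)$ by
$$G(0,(0,x))=0,\quad G(1,(0,x))=f(x),\quad G(0,(1,x))=f(x^*)^*,\quad G(1,(1,x))=1.$$
This map commutes with $*$. The two middle copies of $K$ are mutually incomparable, and each folds onto $W$. The first copy lies below all of the third, and the fourth lies above all of the second. So $G$ is a symmetric fold. Composing with Lemma 4.1 gives dimension $O(|W|^8)$. □

## 5 LOWER BOUNDS

### 5.1 ENCODING CONDITIONS ON FRAMES

Program (1) can be turned into a test. For an atom $g$ and fresh atoms $x,y,z$, let $\mathrm{Goal}(g)$ consist of
$$x\lor y\lor z\leftarrow;\quad x\leftarrow{\sim}y;\quad y\leftarrow{\sim}z;\quad z\leftarrow{\sim}x;\quad x\leftarrow g;\quad y\leftarrow g;\quad z\leftarrow g.$$

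**Lemma 5.1.** *Let $W$ be a bounded frame. Then $P\cup\mathrm{Goal}(g)$ has a stable model over $W$ if and only if P has a stable model $M$ over $W$ with $g\in M_1$.*

**PROOF.** ($\Rightarrow$) The restriction to $\mathrm{Hb}(P)$ is stable for P, since removing atoms of P cannot violate the reduct of $\mathrm{Goal}(g)$. Suppose $g\notin M_1$, so that $g$ holds nowhere. By cyclic symmetry we may assume $x\in M_0$, so $x$ holds everywhere. Then $z$ has no support and holds nowhere. Hence $y$ holds everywhere and $x$ has no support, a contradiction.

($\Leftarrow$) Add $x$ to every $M_w$. Add $z$ if $g\in M_w$, and add $y$ if $g\in M_w$ or $g\notin M_{w^*}$. All rules are satisfied, and each added $y$ or $z$ is forced by a normal rule. For $w\ne0$ we have $x\in L_w$. At $0$, either $g$ forces $x$, or $y$ and $z$ are both absent because $g\in M_1$. In the latter case the disjunction requires $x$. □

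The first half of the proof also shows that (1) has infinite depth.

**Example 5.2.** The program
$$\{u\leftarrow{\sim}u;\ \ a\lor b\leftarrow u;\ \ g\leftarrow a,b\}\cup\mathrm{Goal}(g)$$
has depth three. By support, the points where $u$ holds form an upset containing exactly one of $w$ and $w^*$ for each $w$. This is impossible in $\mathbf 2^0$. In $\mathbf 2^1$ and $\mathbf 2^2$ such an upset has a least point. One of $a$ and $b$ holds there, and the other then has no support. In $\mathbf 2^3$, let $u$ hold at the sets of size at least two. Choose $a$ at $\{1,2\}$ and $b$ at the other 2-sets. Both atoms, and hence $g$, hold at the top. □

We next introduce a small language for such constructions. A *specification* $\Sigma$ has finitely many *variables*, one of which is its *goal*. Each variable $a$ has a dual $a'$, and variables and their duals are called *symbols*. A *valuation* on a frame assigns to each variable an upset of points where it holds. The dual $a'$ holds at $w$ exactly when $a$ fails at $w^*$.

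The specification lists finitely many conditions of two kinds. In both, $A$ is a nonempty set of variables, and $B,C$ are sets of symbols.

- A *clause* $A\Rightarrow\bigvee B$ requires that wherever all of $A$ hold, some member of $B$ holds.
- A *demand* $A\Rightarrow\Diamond(B,{\sim}C)$ requires that whenever all of $A$ hold at $w$, there is a *witness* $v\le w$ at which all of $B$ hold and all of $C$ fail.

We call $\Sigma$ *satisfiable on* a bounded frame if some valuation meets all conditions and makes the goal hold at $1$.

The program $P_\Sigma$ consists of $\mathrm{Goal}(g)$ for the goal $g$ and the following rules, in which $\hat l$ and $c_D$ are fresh atoms.
$$\begin{array}{ll}
a\leftarrow{\sim}a';\quad a'\leftarrow{\sim}a&\text{for each variable }a,\\
\hat l\leftarrow l&\text{for each symbol }l,\\
A'\leftarrow{\sim}B&\text{for each clause},\\
A'\leftarrow{\sim}c_D;\quad \{c_D\}\cup\hat C\leftarrow B&\text{for each demand }D.
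\end{array}$$

**Lemma 5.3.** *$P_\Sigma$ has a stable model over a bounded frame $W$ if and only if $\Sigma$ is satisfiable on $W$.*

**PROOF.** Lemma 5.1 deals with the goal, so we consider only the displayed rules.

($\Rightarrow$) A variable $a$ occurs in just one head. Support and monotonicity give $a\in M_w$ if and only if $a'\notin M_{w^*}$. So $M$ defines a valuation.

If $A\subseteq M_w$, then $A'\cap M_{w^*}=\emptyset$. For a clause, its rule at $w^*$ therefore gives $B\cap M_w\ne\emptyset$. For a demand we obtain $c_D\in M_w$ in the same way. Support then yields $v\le w$ with $B\subseteq M_v$ and $\hat C\cap M_v=\emptyset$. Hence $C\cap M_v=\emptyset$, and $v$ is a witness.

($\Leftarrow$) Let $M_w$ contain $l$ and $\hat l$ for each symbol $l$ holding at $w$. Let it contain $c_D$ if at some $v\le w$ all of $B$ hold and all of $C$ fail. The conditions at $w^*$ ensure that the rules with head $A'$ are satisfied at $w$. The other rules are satisfied by construction.

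For minimality, the symbols in $M_w$ are facts of the reduct, and they force their hatted copies. If $c_D\in M_w\setminus L_w$, then $B\subseteq M_w$ and $\hat C\cap M_w=\emptyset$, so $c_D$ cannot be removed either. □

### 5.2 THE NUMBER OF ROUNDS

**Theorem 5.4.** *Every value in $\{0,1,2,\dots,\infty\}$ is the depth of a program. For every $h\ge1$, some program with $10h+7$ atoms and size $O(h)$ has finite depth at least $2^h$. Consequently, the largest finite depth of a program with $n$ atoms is $2^{\Theta(n)}$.*

**PROOF.** A single fact has depth $0$, and (1) has depth $\infty$. For $k\ge1$, take the goal $p_k$ and the demands
$$p_1\Rightarrow\Diamond({\sim}p_1),\qquad p_j\Rightarrow\Diamond(p_{j-1},{\sim}p_j)\quad(1<j\le k).$$
They force a chain of $k+1$ points. They are satisfied on $\mathbf 2^k$ by letting $p_j$ hold at the sets of size at least $j$. The resulting program has depth $k$.

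For the second claim, put $E_0=\emptyset$ and $E_j=\{p_j^0,p_j^1\}$ for $1\le j\le h$. Take a goal $g$ and, for $b\in\{0,1\}$, the conditions
$$g\Rightarrow p_h^b,\qquad p_j^b\Rightarrow\bigvee E_{j+1}\quad(j<h),\qquad E_j\Rightarrow\Diamond(E_{j-1}+p_j^b,\ {\sim}p_j^{1-b})\quad(j\le h).$$
There are $2h+1$ variables and $2h$ demands, so the program has $10h+7$ atoms.

**I. The depth is finite.** Let $Q$, ordered by inclusion, consist of $\emptyset$ and those subsets of $\bigcup_jE_j$ that meet each of $E_1,\dots,E_h$ and contain $E_{j-1}$ whenever they contain $E_j$. Then $Q\times Q^{\mathrm{op}}$ is a bounded frame under $(S,T)^*=(T,S)$. Let $p_j^b$ hold at $(S,T)$ when $p_j^b\in S$, and let $g$ hold only at the top. The clauses are satisfied. If $E_j\subseteq S$, a witness is obtained by removing $p_i^{1-b}$ from $S$ for every $i\ge j$ with $E_i\subseteq S$. By Lemma 5.3, Theorem 3.6 and Lemma 3.3, the depth is finite.

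**II. The depth is at least $2^h$.** Take a satisfying valuation on $\mathbf 2^k$. Call a point *alive* if a member of $E_1$ holds there. By the clauses, a member of each of $E_1,\dots,E_h$ then holds there. Put
$$N(w)=\{i\in w\mid w-i\text{ is alive}\},$$
which is monotone in $w$. We show by induction on $j\geq 1$ that $|N(w)|\ge2^j$ whenever both members of $E_j$ hold at $w$.

We may assume that $w$ is minimal with this property. Then the two sets
$$N_b=\{i\in N(w)\mid p_j^b\text{ holds at }w-i\}\qquad(b=0,1)$$
are disjoint. Let $v_b<w$ witness the demand for $j$ and $b$. If $j=1$, then $N_b$ contains the nonempty set $w\setminus v_b$.

If $j>1$, let $i\in N(v_b)$. Some member of $E_j$ holds at $v_b-i$, and it must be $p_j^b$, because $p_j^{1-b}$ fails at $v_b$. Thus $N(v_b)\subseteq N_b$. Both members of $E_{j-1}$ hold at $v_b$, so $|N_b|\ge2^{j-1}$. This completes the induction.

At the top point we obtain $k\ge2^h$. Theorem 3.5 supplies the upper bound. □

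### 5.3 COMPUTATIONAL COMPLEXITY

**Theorem 5.5.** *Deciding whether a program has finite depth is EXPTIME-complete. Hardness holds for programs with at most eight properly disjunctive rules.*

**PROOF.** Membership is part of Theorem 3.5.

Let $\varphi(u,u_0,u_1)$ be a formula in conjunctive normal form on three $m$-bit strings. Call a set $S$ of strings *closed* if for each $u\in S$ there are $u_0,u_1\in S$ satisfying $\varphi$. It is EXPTIME-hard to decide whether a given string $\sigma$ belongs to a closed set.

To see this, recall that EXPTIME equals alternating polynomial space [7]. Take such a machine, with binary branching and halting on all branches, and encode configurations cell by cell. Let $\varphi$ say that $u_0,u_1$ are the two successors of $u$ if $u$ is universal, that each is some successor if $u$ is existential, and that both equal $u$ if $u$ is accepting. Let $\varphi$ be false if $u$ is rejecting. As in Cook's theorem, this is a conjunction of polynomially many conditions on boundedly many bits. The initial configuration lies in a closed set exactly when the machine accepts.

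We may assume that $\varphi$ contains the clause $\xi\lor\neg\xi$ for each of its $3m$ bits $\xi$. Build a specification with goal $g$ and variables $t_j$, $n_{j,e}$ and $s^b_{j,e,i}$, where $j\in\mathbb Z_3$, $e,b\in\{0,1\}$ and $i\in[m]$.

For each $j$, $e$ and each clause of $\varphi$, include $n_{j,e}\Rightarrow\bigvee B$. Here $B$ is obtained from the literals of that clause by the replacements
$$\text{“bit $i$ of $u$ is $b$”}\mapsto s^b_{j,e,i},\qquad \text{“bit $i$ of $u_c$ is $b$”}\mapsto (s^{1-b}_{j+1,c,i})'.$$
Include also the seven demands
$$t_j\Rightarrow\Diamond(n_{j+1,c},\,{\sim}t'_{j+1})\qquad(j\in\mathbb Z_3,\ c\in\{0,1\}),$$
$$g\Rightarrow\Diamond\bigl(n_{0,0},\ {\sim}(\{t'_0\}\cup\{s^{1-\sigma_i}_{0,0,i}\mid i\in[m]\})\bigr).$$
All left-hand sides are singletons. So the only properly disjunctive rules of $P_\Sigma$ are one for each demand and one in $\mathrm{Goal}(g)$. By Lemma 5.3 and Section 3, it suffices to show that $\Sigma$ is satisfiable on some bounded frame exactly when $\sigma$ lies in a closed set.

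($\Rightarrow$) Say that a point $v$ *carries* $u$ if, for some $j$ and $e$, the variable $n_{j,e}$ holds at $v$, the variable $t_j$ holds at $v^*$, and $s^b_{j,e,i}$ fails at $v$ whenever $b$ differs from bit $i$ of $u$. The last demand provides a point carrying $\sigma$. We show that the carried strings form a closed set.

Let $v$ carry $u$, with indices $j,e$. The demands at $v^*$ give witnesses $v_0,v_1\le v^*$. Fix $c$ and $i$. The tautological clause at $v$ shows that at least one of $s^0_{j+1,c,i}$ and $s^1_{j+1,c,i}$ fails at $v^*$. The tautological clause at $v_c$ shows that at least one holds at $v_c$, and hence at $v^*$. So exactly one holds at $v^*$, and we let it define bit $i$ of a string $u_c$.

Then $v_c$ carries $u_c$. Every literal of $\varphi$ whose replacement holds at $v$ is true of $(u,u_0,u_1)$. Hence $\varphi(u,u_0,u_1)$ holds.

($\Leftarrow$) Let $S$ be closed with $\sigma\in S$, and fix $u_0,u_1$ for each $u\in S$. A *node* is a triple $(u,j,e)\in S\times\mathbb Z_3\times\{0,1\}$. Its *children* are $(u_c,j+1,c)$ for $c=0,1$. Form a frame from $0$, $1$, the nodes $v$ and formal copies $v^*$. Put $v<w^*$ exactly when one of $v,w$ is a child of the other.

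Let $g$ hold only at $1$. Assign to the other variables the upsets generated by the following points:

- for $n_{j,e}$, the nodes $(u,j,e)$;
- for $s^b_{j,e,i}$, the nodes $(u,j,e)$ in which bit $i$ of $u$ is $b$;
- for $t_j$, the points $(u,j,e)^*$.

For $v=(u,j,e)$, the only nodes with middle entry $j+1$ below $v^*$ are its children, since $j-1\ne j+1$ in $\mathbb Z_3$. Thus the replacement of a literal holds at $v$ exactly when the literal is true of $(u,u_0,u_1)$. The clauses with left-hand side $n_{j,e}$ therefore hold at $v$ and, by monotonicity, above it.

The children of $v$ witness the demands for $t_j$ at $v^*$ and at $1$. The node $(\sigma,0,0)$ witnesses the last demand. □

## 6 DROPPING THE LEAST POINT

Program (1) has no bounded stable frame, but it does have a stable frame. With $H=\{a,b,c\}$, take the three pairs $(\{a\},H)$, $(\{b\},H)$, $(\{c\},H)$ and their images under $*$. This is an instance of a general fact.

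**Theorem 6.1.** *Every program P has a greatest stable frame, and this frame contains a pair $(X,Y)$ with $X\subseteq Y$. Its pairs with $X\subseteq Y$ include all partial stable models of P. If P is normal, they are exactly the partial stable models.*

We delete unsupported pairs one at a time and show that the number of chains stays even. This is the Euler characteristic of a poset taken modulo two, and the deletion formula is standard in poset topology [5].

Let $\kappa(S)$ count the chains of a poset $S$, including the empty chain. Then $\kappa(\emptyset)=1$, and $\kappa(S)$ is even if $S$ has a least element. For $e\in S$,
$$\kappa(S)=\kappa(S-e)+\kappa(S_{<e})\,\kappa(S_{>e}).\tag{2}$$

Call $(X,Y)$ a *model pair* if $X\models P^Y$ and $Y\models P^X$. A *box* is a nonempty interval $I=[(X_0,Y_0),(X_1,Y_1)]$ of pairs such that $X_1\models P^{Y_1}$ and $Y_0\models P^{X_0}$. A pair $e=(X,Y)$ of a set $S\subseteq I$ is *removable* if one of the following holds.

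- **R1.** Some model $X'$ of $P^Y$ with $X_0\subseteq X'\subsetneq X$ contains the first component of every member of $S_{<e}$.
- **R2.** Some model $Y'$ of $P^X$ with $Y_1\subseteq Y'\subsetneq Y$ contains the second component of every member of $S_{>e}$.

A *remnant* of $I$ is a set obtained from the set of all model pairs in $I$ by successively deleting zero or more removable pairs.

**Lemma 6.2.** *If $S$ is a remnant of a box, then $\kappa(S)$ is even.*

**PROOF.** We use induction on $|I|$ and, within it, on the number of deletions.

**I.** Let $S$ consist of all model pairs in $I$. For the purpose of counting, discard the pairs whose first component is not $X_1$, always taking a maximal such pair $(X,Y)$. The pairs then remaining above it have a least element, the model pair $(X_1,Y)$. By (2), the parity of $\kappa$ does not change. The final set has the least element $(X_1,Y_0)$. So $\kappa(S)$ is even.

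**II.** Let $S$ be a remnant and let $e=(X,Y)$ be removable from it. The involution maps boxes to boxes and exchanges R1 and R2, so we may assume R1, with witness $X'$. Then
$$I'=[(X_0,Y_0),(X',Y)]$$
is a box lying strictly below $e$, and $S_{<e}=S\cap I'$.

We claim that $S\cap I'$ is a remnant of $I'$. Consider an earlier deletion of a pair $e'\in I'$. If it used R1, the same witness works in $I'$. If it used R2, then $e$ was present and strictly above $e'$ at that time. The witness therefore contained $Y$, which is the additional requirement in $I'$. This proves the claim.

Since $|I'|<|I|$, the number $\kappa(S_{<e})$ is even. By (2), deleting $e$ preserves the parity. □

**PROOF OF THEOREM 6.1.** As heads are nonempty, $\mathrm{Hb}(P)$ is a model of every reduct. So the set of all pairs is a box. Let $S$ be a remnant of it with no removable pair. By Lemma 6.2, $S\ne\emptyset$.

For $e\in S$, the failure of R1 and R2, together with enlargement, gives the minimality conditions at $e$ and $e^*$ in $S\cup S^*$. Hence $S\cup S^*$ is a stable frame. On the other hand, the members of any stable frame are model pairs. None of them is ever deleted, since the first such deletion would contradict minimality at that pair or at its image under $*$. Thus $S=S\cup S^*$ is the greatest stable frame. In particular, it contains every partial stable model.

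The involution permutes the nonempty chains of $S$, and their number is odd. So it maps some chain onto itself. The least pair $(X,Y)$ of that chain satisfies $(X,Y)\le(Y,X)$, that is, $X\subseteq Y$.

Finally, let P be normal, and let $\gamma(Y)$ be the least model of $P^Y$. We show by induction along $S$ that $X=\gamma(Y)$ for all $(X,Y)\in S$. Every lower pair $(X',Y')$ has $X'=\gamma(Y')\subseteq\gamma(Y)$, so the inherited facts add nothing, and $X=\gamma(Y)$. By symmetry $Y=\gamma(X)$. If $X\subseteq Y$, these equations make $(X,Y)$ a stable model over $\mathbf 2^1$, and hence a partial stable model of P. □

## 7 CONCLUSIONS

One application of Tr suffices for normal programs. For finite disjunctive programs, each further application gives stable models to programs that had none before. The process succeeds precisely when the program has a bounded stable frame. It can take exponentially many rounds, it never needs more, and deciding whether it succeeds is EXPTIME-complete. Without the requirement of a least point, a stable frame always exists.

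Our bounds on the depth differ in the constant of the exponent, and we have not tried to optimize the exponent in Theorem 3.6. We have also left open the complexity of query answering over the greatest stable frame, and how that semantics compares with disjunctive well-founded semantics such as [4, 10]. Both the folding construction and the parity argument use finiteness, so infinite ground programs remain to be studied.
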